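# How Many Agents Must Be Consulted in Networked Online Convex Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked online convex optimization, agents on a graph jointly minimize node, temporal and spatial costs. Localized Predictive Control (Lin et al., 2022) approaches the offline optimum by having each agent read its whole $r$-hop neighborhood. We ask how much can be saved if agents may consult any agents they like, adaptively and at any distance. Let $\kappa=\Delta\ell_S/\mu$, where $\Delta$ bounds the degree, spatial costs are $\ell_S$-smooth, and node costs are $\mu$-strongly convex. For $\Delta\ge3$, $\kappa\ge1$ and $\varepsilon\le 1/2$, we prove that competitive ratio $1+\varepsilon$ requires a budget of $\Omega(\varepsilon^{-\sqrt\kappa/24})$ consultations per decision, even if all interaction costs are public. The exponent is tight up to a universal factor. With a logarithmic prediction horizon, a randomized algorithm uses $\varepsilon^{-O(\sqrt\kappa)}$ consultations times a polynomial in the condition number, on any instance fixed in advance. For one-step unconstrained quadratic problems with a given bound on the total spatial Hessian, we find the exact exponent. On that class, no communication network of the same degree improves the exponential rate achieved over the interaction graph itself.

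## 1 Introduction

In formation control, power networks and multiproduct pricing, many coupled decisions must be made while costs change over time. Lin, Gan, Qu, Kanoria and Wierman (2022) model such systems as networked online convex optimization. In their algorithm, Localized Predictive Control (LPC), an agent reads $k$ steps of predictions from every agent within $r$ hops. If neighborhoods do not grow too quickly, the competitive ratio is $1+\tilde O(\rho_T^k)+\tilde O(\rho_S^r)$ for some $\rho_T,\rho_S<1$. Their lower bound shows that, in this regime, other algorithms can save at most constant factors in $k$ and $r$.

Measuring information by a radius leaves two possible improvements open.

*First,* an $r$-hop neighborhood can contain $(\Delta-1)^r$ agents. This number governs the size of LPC's local problem and the number of inputs behind each decision. Perhaps a small sample of them would be enough.

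*Second,* communication need not follow the interaction graph. On a ring, pointer doubling collects an $r$-hop neighborhood in $O(\log r)$ rounds. Perhaps well-placed long links always give such a speedup.

The known lower bound excludes neither possibility. It is proved on a ring of blocks, where an $r$-hop neighborhood has only $O(\Delta r)$ agents. We therefore ask: *if an agent may choose whom to consult, how many agents must it consult to be competitive?*

**Contributions.** Assume $\Delta\ge3$, $\kappa=\Delta\ell_S/\mu\ge1$ and $\varepsilon\le1/2$. Our main result is that ratio $1+\varepsilon$ requires a budget of $\Omega(\varepsilon^{-\sqrt\kappa/24})$ consultations (Theorem 3.4). Even a fixed constant ratio requires $e^{\Omega(\sqrt\kappa)}$ of them as $\kappa$ grows. The bound holds for adaptive randomized algorithms with unlimited predictions and public interaction costs. For $\Delta\ge4$, the hard instances have quadratic costs and actions in $\mathbb R^2$.

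We match the exponent up to a universal factor, for general smooth convex costs and constraints, with a randomized algorithm called Sampled Predictive Control (Theorem 3.3). It needs a prediction horizon logarithmic in $1/\varepsilon$ and no growth condition on the graph. Its budget depends on the degree only through $\kappa$. By comparison, reading a neighborhood of radius $\sqrt\kappa\log(1/\varepsilon)$ can cost an extra factor $\log\Delta$ in the exponent.

For one-step unconstrained quadratic problems with a bound on the total spatial Hessian, the lower bound is sharp. A budget of $q$ arbitrary consultations is asymptotically worth no more than a radius of $\log_{\Delta-1}q$ (Theorem 3.5). On this class, rewiring the communication network at the same degree cannot improve the decay rate (Corollary 3.6). Finally, one-step unconstrained quadratic problems with *scalar* actions need only $\mathrm{poly}(\Delta,\kappa)\cdot\tilde O(1/\varepsilon)$ consultations (Proposition 3.7). The hard instance of Lin et al. is of this type, so no instance of its kind could prove our bound.

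**Related Work.** Three lines of work are relevant.

*Online and Local Optimization on Networks.* Li, Qu and Li (2018) study the value of predictions for a single agent. Bhuyan, Mukherjee and Wierman (2024) study decentralized smoothed online optimization. Rebeschini and Tatikonda (2015) and Shin, Zavala and Anitescu (2018) justify localized solvers through decay of sensitivity. The networked algorithms in these papers gather information along the given graph.

*Query Complexity of Linear Systems.* Counting consultations follows the local computation model (Rubinfeld et al., 2011) and the distinction between distance and volume (Rosenbaum and Suomela, 2020). Andoni, Krauthgamer and Pogrow (2018) separate diagonally dominant from positive definite systems when one coordinate is wanted to $\ell_\infty$-relative accuracy. Proposition 3.7 adapts the von Neumann–Ulam random walks that they use.

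The closest lower bound is due to Montanaro and Shao (2023). They show that estimating an entry of $f(A)$ for an $s$-sparse matrix takes $\tilde\Omega((s/2)^{(d-1)/6})$ queries, against an upper bound $O(s^{d-1})$, where $d$ is an approximate degree of $f$. For a resolvent, this is already exponential in the square root of the condition number. Like them, we use the Feynman–Kitaev clock construction (Kitaev, Shen and Vyalyi, 2002). Their bound counts queries to an unknown matrix and concerns one output. Here the matrix is public, it must be a sum of convex edge costs, and error is measured in total cost. Our Gaussian argument handles these requirements and gives the exact exponent.

*Multilevel Sampling.* Our algorithm applies multilevel Monte Carlo (Giles, 2008) recursively. This idea comes from multilevel Picard methods (E et al., 2019) and from work on nested expectations (Syed and Wang, 2023). We apply it to an accelerated method, so that the recursion has depth $O(\sqrt\kappa\log(1/\varepsilon))$.

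**Notation.** Norms of vectors are Euclidean. The $r$-hop neighborhood of $v$ is $N_v^r$. The letters $c,C$ without indices denote positive universal constants. For $\chi>0$ and an integer $d\ge1$, put
$$\omega=\operatorname{arcsinh}(\chi^{-1/2}),\qquad \mathcal E_\chi(d)=\frac1{\sinh^2((2d+1)\omega)} .$$

## 2 Problem Setting

We use the cost model of Lin et al. (2022). Agents are the vertices of a finite graph of maximum degree at most $\Delta$. At time $t=1,\dots,H$, agent $v$ picks $x_t^v$ in a nonempty closed convex set $D_t^v\subseteq\mathbb R^n$. The initial action $x_0$ is given, and the total cost is
$$F(x)=\sum_{t,v}\Big(f_t^v(x_t^v)+c_t^v(x_t^v,x_{t-1}^v)\Big)+S(x),\qquad S(x)=\sum_t\sum_{e=(u,v)}s_t^e(x_t^u,x_t^v).$$

**Assumption 2.1.** All costs are nonnegative, convex and $C^2$ on the whole space. Each node cost $f_t^v$ is $\mu$-strongly convex and $\ell_f$-smooth. Each temporal cost $c_t^v$ is $\ell_T$-smooth, and each spatial cost $s_t^e$ is $\ell_S$-smooth.

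Let $x^*$ be the offline minimizer, let $\mathrm{OPT}=F(x^*)$, and let $\theta_t^v$ minimize $f_t^v$ over $D_t^v$. Define
$$\kappa=\Delta\ell_S/\mu,\qquad L=(\ell_f+2\ell_T+\Delta\ell_S)/\mu .$$
The competitive ratio $\mathrm{CR}$ is the least number such that $\mathbb E F(x)\le \mathrm{CR}\cdot\mathrm{OPT}$ on all instances with the given parameters. Instances are fixed in advance, and algorithms know the parameters.

### 2.1 Information Availability Model

*Consulting* agent $u$ at time $t$ reveals its list of neighbors and its past actions. It also reveals its feasible sets and its node, temporal and incident spatial costs for all times up to $t+k-1$.

**Definition 2.2.** In a *$(k,q)$-algorithm*, each agent consults at most $q$ agents, counting itself, before each action. It may choose them adaptively and anywhere in the network. Computation is unlimited and randomness may be shared.

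LPC with radius $r$ is a $(k,\max_v|N_v^r|)$-algorithm. The definition also covers relaying and aggregation before the first action. Suppose there are $r$ rounds, and in each round every agent reads the entire memory of at most $B$ agents that it chooses. By induction, an agent's final memory can be computed from $(B+1)^r$ consultations. If messages instead travel for $r$ rounds over a fixed graph of maximum degree $\Delta\ge3$, then $3(\Delta-1)^r$ consultations suffice.

## 3 Algorithm and Main Results

We first describe the algorithm and its guarantee, and then show that it cannot be substantially improved. All proofs are in the appendices. In Sections 3.1 and 3.2 we assume $\kappa\ge1$ and scale the costs so that $\mu=1$.

### 3.1 Sampled Predictive Control (SPC)

The *window problem* on a time interval $I$ keeps the node and spatial costs with $t\in I$. It keeps $c_t^v$ when $t\in I$ and $t-1\in I\cup\{0\}$. Write $x^v$ for the trajectory of $v$ on $I$. Let $\Psi^v(x^v)$ be the sum of its retained node and temporal costs, or $+\infty$ if $x^v$ is infeasible. Define
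$$\Pi^v(z)=\arg\min_{x^v}\Big\{\Psi^v(x^v)+\frac\kappa2\|x^v-z\|^2\Big\},\qquad 
\Gamma^{v,i}(y)=\frac1{\ell_S}\nabla_{y^v}\sum_{t\in I}s_t^{(v,u)}(y_t^v,y_t^u),$$
where $u$ is the $i$-th neighbor of $v$. Set $\Gamma^{v,i}=0$ for $\deg v<i\le\Delta$.

Starting from $x(-1)=x(0)=\theta$, consider the iteration
$$y(j)=(1+\beta_j)x(j)-\beta_jx(j-1),\qquad x^v(j+1)=\Pi^v\Big(y^v(j)-\frac1\Delta\sum_{i=1}^\Delta\Gamma^{v,i}(y(j))\Big).\tag{1}$$
Here $\beta_j\in[0,1]$ are the momentum coefficients of FISTA (Beck, 2017), restarted every $\lceil\sqrt{8\kappa}\rceil$ steps.

SPC estimates $x^v(j)$ by a recursive procedure $\hat x^v(j,l)$, where $l\ge0$ is an accuracy level. Every call uses fresh randomness. Write $\hat y^v(j,l)=(1+\beta_j)\hat x^v(j,l)-\beta_j\hat x^v(j-1,l)$.

**Estimator.** If $j\le0$ or $l=0$, then $\hat x^v(j,l)=\theta^v$. For $j\ge0$ and $l\ge1$, compute $\hat x^v(j+1,l)$ as follows.

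1. For a uniform index $i\in\{1,\dots,\Delta\}$, let $Y_h^v=\Gamma^{v,i}(\hat y(j,h))$ and $Y^v_{-1}=0$. Evaluating $Y_h^v$ calls $\hat y$ only at $v$ and its $i$-th neighbor.
2. For each $h=0,\dots,l$, average $16^{l-h}$ independent copies of $Y_h^v-Y_{h-1}^v$. The two terms of one copy use the same $i$. Let $\hat\Gamma^v$ be the sum of these averages.
3. Return $\Pi^v(\hat y^v(j,l)-\hat\Gamma^v)$.

**Algorithm 1 (SPC with parameters $k,R,l$).** Split time into blocks of length $K=\lfloor k/2\rfloor$. The window of a block consists of that block and its adjacent blocks. At the start of a block, agent $v$ computes $\hat x^v(R,l)$ for this window. It plays the resulting actions during the block.

These actions are feasible, and the window ends within the prediction horizon.

### 3.2 Error Analysis

SPC differs from the exact iteration on the full horizon in two ways: it samples neighbors, and it truncates time. The next two lemmas bound these errors.

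**Lemma 3.1.** *Consider a window problem with optimal cost $\mathrm{OPT}_I$. For $j,l\ge0$, computing $\hat x^v(j,l)$ takes at most $20^j32^l$ consultations, and*
$$\big(\mathbb E\|\hat x(j,l)-x(j)\|^2\big)^{1/2}\le40^j\,2^{-l}\sqrt{4\kappa\,\mathrm{OPT}_I}.$$

**Lemma 3.2.** *Let $x(R)$ be the iterate (1) on the full horizon. Let $\tilde x$ agree on each block with the $R$-th iterate on that block's window. With $\rho=(1+2\ell_T)/(2+2\ell_T)$,*
$$\|\tilde x-x(R)\|\le3^R\sqrt{2L\rho^K\,\mathrm{OPT}} .$$

### 3.3 From Sampling to Competitive Bounds

Both errors grow exponentially in $R$. They can be offset by taking $l$ and $K$ linear in $R$, and acceleration keeps $R$ of order $\sqrt\kappa\log(1/\varepsilon)$.

**Theorem 3.3.** *Suppose Assumption 2.1 holds, $\kappa\ge1$, $0<\varepsilon\le1/2$, and*
$$k\ge C(1+\ell_T/\mu)\big(\sqrt\kappa\ln(1/\varepsilon)+\ln L\big).$$
*For suitable $R$ and $l$, SPC is a $(k,q)$-algorithm with $\mathrm{CR}\le1+\varepsilon$ and $q\le L^5\varepsilon^{-C\sqrt\kappa}$.*

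### 3.4 Lower Bounds

All lower bounds below hold for every $k$. They remain valid if the graph and all interaction costs are given to every agent for free.

**Theorem 3.4.** *Let $\Delta\ge3$ and $\kappa\ge1$. Every $(k,q)$-algorithm satisfies*
$$\mathrm{CR}\ \ge\ 1+\frac12\,\sinh^{-2}\!\Big(\frac{8\log_2(q\kappa)+82}{\sqrt\kappa}\Big).$$
*In particular, $\mathrm{CR}\le1+\varepsilon$ with $\varepsilon\le1/2$ requires $q\ge c\,\varepsilon^{-\sqrt\kappa/24}$. The hard instances have $H=1$, quadratic costs and no constraints. For $\Delta\ge4$ they have $n=2$.*

Let $q^*(\varepsilon)$ be the least budget that achieves ratio $1+\varepsilon$ with $k$ as in Theorem 3.3. Under the hypotheses of the two theorems,
$$c\,\varepsilon^{-\sqrt\kappa/24}\ \le\ q^*(\varepsilon)\ \le\ L^5\varepsilon^{-C\sqrt\kappa}.$$
Theorem 3.4 also shows that a budget polynomial in $\kappa$ forces $\mathrm{CR}=\Omega(\kappa/\log^2\kappa)$ as $\kappa\to\infty$.

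The hard instance is a collection of independent paths, written in a basis that rotates from one layer to the next. Rotations preserve costs, so distant data matter exactly as much as on a path. However, the single number that matters at distance $d$ is now spread evenly over exponentially many agents. A little independent noise then hides it from anyone who reads only a few of them.

The argument is sharp when the coupling is measured by the total spatial Hessian. Let $\mathcal Q(\Delta,\chi)$ be the class of one-step instances of degree at most $\Delta$, in any dimension, with quadratic costs as in Assumption 2.1, no temporal costs, no constraints, and $\nabla^2S\preceq\chi\mu I$. No separate bounds on $\ell_f$ and $\ell_S$ are imposed on this class.

**Theorem 3.5.** *Let $\Delta\ge3$, $\chi>0$, $r\ge1$ and $0<\delta<1/10$. On $\mathcal Q(\Delta,\chi)$:*

*(a) A deterministic algorithm that reads only the $r$-hop neighborhood has $\mathrm{CR}\le1+\mathcal E_\chi(r)$.*

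*(b) Every $(k,q)$-algorithm with $q\le\delta^3(\Delta-1)^r/(2r+2+\chi)$ has $\mathrm{CR}\ge1+(1-10\delta)\,\mathcal E_\chi(r)$.*

Since $\mathcal E_\chi(r)\sim4e^{-(4r+2)\omega}$, the optimal budget on this class is $\varepsilon^{-\ln(\Delta-1)/(4\omega)+o(1)}$ as $\varepsilon\to0$.

The two theorems also limit what can be gained by redesigning communication. Part (b) below is a resource augmentation bound: a logarithmic number of extra hops compensates for any rewiring, up to a factor of two in $\mathrm{CR}-1$.

**Corollary 3.6.** *Let $\Delta\ge3$, and allow $r$ communication rounds per time step, with messages of any size.*

*(a) Suppose $\kappa\ge1$ and, in each round, every agent reads at most $B\ge1$ agents that it chooses. Then ratio $1+\varepsilon$ with $\varepsilon\le1/2$ requires $r\ln(B+1)\ge\frac{\sqrt\kappa}{24}\ln\frac1\varepsilon-C$.*

*(b) Suppose messages travel over any graph of maximum degree $\Delta$, chosen with knowledge of the interaction graph and the spatial costs only. Then, on $\mathcal Q(\Delta,\chi)$,*
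$$\mathrm{CR}\ge1+\tfrac12\,\mathcal E_\chi\big(r+\lceil C\ln(2+r+\chi)\rceil\big).$$

Finally, the dimension $n=2$ in Theorem 3.4 is the smallest possible for instances of that type.

**Proposition 3.7.** *Let $\kappa\ge1$ and $\varepsilon\le1/2$. On one-step unconstrained quadratic instances with $n=1$, a randomized algorithm achieves ratio $1+\varepsilon$ with $q=O(\Delta\kappa^4\varepsilon^{-1}\ln(\kappa/\varepsilon))$.*

## 4 Concluding Remarks

For $\Delta\ge3$ and $\kappa\ge1$, the best worst-case excess ratio is polynomial in the number of agents consulted, with exponent $-\Theta(1/\sqrt\kappa)$, given enough predictions. Sampling removes the separate dependence on the degree that LPC's neighborhoods carry. No choice of whom to consult removes the dependence on $\sqrt\kappa$.

Several questions remain. The constants in Theorems 3.3 and 3.4 are far apart, and SPC is meant to establish tightness rather than to be practical. Our lower bounds use a single time step, as does the spatial bound of Lin et al. They therefore do not address long-run average performance when messages can be relayed across many steps. Corollary 3.6 also does not cover protocols in which senders pick arbitrary recipients based on their data.

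## Appendix A. Competitive Bounds

In all appendices we scale the costs so that $\mu=1$.

A nonnegative convex $\ell$-smooth function $g$ satisfies $\|\nabla g\|^2\le2\ell g$. Hence $\sqrt g$ is $\sqrt{\ell/2}$-Lipschitz. Also, $S$ is $\kappa$-smooth, $F$ is $L$-smooth, and every feasible $x$ satisfies
$$\tfrac12\|x-\theta\|^2+S(x)\le F(x),\qquad \tfrac12\|x-x^*\|^2\le F(x)-\mathrm{OPT}.\tag{2}$$

We use the following guarantee (Beck, 2017, Theorem 10.34). Consider the sum of a convex $\kappa$-smooth function and a proper closed convex function, with minimizer $x^*$. After $i\ge1$ FISTA steps of size $1/\kappa$ from $z$, the optimality gap is at most $2\kappa\|z-x^*\|^2/(i+1)^2$.

Each restart period therefore ends with gap at most $\frac14\|z-x^*\|^2$, and by (2) it halves the squared distance to $x^*$. Since $\|\theta-x^*\|^2\le2\,\mathrm{OPT}$ and $\kappa\ge1$, we obtain
$$F(x(j))\le2\kappa\,\mathrm{OPT}\quad(j\ge1),\qquad F\big(x(i\lceil\sqrt{8\kappa}\rceil)\big)\le(1+2^{-i})\,\mathrm{OPT}\quad(i\ge1).\tag{3}$$
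These facts hold for every window problem as well.

### A.1 Proof of Lemma 3.1

For a family of random vectors indexed by agents, write $|Y|=(\sum_v\mathbb E\|Y^v\|^2)^{1/2}$. Put $E_j=40^j\sqrt{4\kappa\,\mathrm{OPT}_I}$.

The estimator is exact for $j\le0$. For $l=0$, the bound $\|x(j)-\theta\|\le E_0$ follows from (2) and (3). Now let $j\ge0$ and $l\ge1$, and assume the error bound up to iteration $j$. Then $|\hat y(j,h)-y(j)|\le3E_j2^{-h}$ for every $h\ge0$.

Let $Y_*^v=\Gamma^{v,i}(y(j))$, with the same uniform $i$ as in $Y_h^v$. Each $\Gamma^{v,i}$ is 1-Lipschitz in the pair of trajectories it uses, and degrees are at most $\Delta$. Averaging over $i$ and summing over $v$ gives
$$|Y_h-Y_*|\le\sqrt2\,|\hat y(j,h)-y(j)|\le5E_j2^{-h}.$$
Thus $|Y_h-Y_{h-1}|\le15E_j2^{-h}$ for $h\ge1$. The same bound holds for $h=0$, because
$$|Y_0|^2\le\frac{2S(\theta)}\kappa\le\frac2\kappa\big(2S(x^*)+\kappa\|\theta-x^*\|^2\big)\le4\,\mathrm{OPT}_I .$$

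By telescoping, $\mathbb E\hat\Gamma=\mathbb EY_l$. The average in (1) is $\mathbb EY_*$. Adding the bias to the fluctuations of the levels, we get
$$|\hat\Gamma-\mathbb EY_*|\le5E_j2^{-l}+\sum_{h=0}^l4^{h-l}\cdot15E_j2^{-h}\le35E_j2^{-l}.$$
The proximal map $\Pi^v$ is nonexpansive, so the error at iteration $j+1$ is at most $38E_j2^{-l}\le E_{j+1}2^{-l}$.

Base cases take one consultation. Each sampled difference at level $h$ makes at most eight calls to $\hat x$, at levels at most $h$. By induction, the number of consultations is at most
$$1+2\cdot20^j32^l+\sum_{h=0}^l16^{l-h}\cdot8\cdot20^j32^h\le20^{j+1}32^l.\qquad\square$$

### A.2 Proof of Lemma 3.2

Fix a block with window $I$. For $t\in I$, let $w_t$ be $\rho$ raised to the distance from $t$ to the block, and put $\|e\|_w^2=\sum_{t\in I}w_t\|e_t\|^2$.

Consider one proximal step. Let $z,x$ be its input and output on the full horizon, and $z',x'$ those on the window. Put $e=x-x'$ on $I$. Let $\psi$ be the sum of the window's node and temporal costs. Let $a$ collect the partial gradients at $x$, in the variables of $I$, of the temporal costs dropped at the ends of $I$.

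The constraints are separate for each $(t,v)$. We may therefore add the variational inequalities for $x$ and $x'$ with weights $w_t$:
$$\kappa\|e\|_w^2+\langle\nabla\psi(x)-\nabla\psi(x'),e\rangle_w\le\langle\kappa(z-z')-a,e\rangle_w .$$

We claim that the second term on the left is nonnegative. Node costs contribute at least $\|e\|_w^2$. A temporal cost linking $t-1$ and $t$ would contribute a nonnegative amount if both weights equaled the smaller one. The two weights differ by a factor of at most $1/\rho$, so it contributes at least
$$-(\rho^{-1}-1)\,\ell_T\big(w_t\|e_t^v\|^2+w_{t-1}\|e_{t-1}^v\|^2\big).$$
These terms sum to at least $-2\ell_T(\rho^{-1}-1)\|e\|_w^2\ge-\|e\|_w^2$. A retained cost $c_1^v$ contributes a nonnegative amount. This proves the claim, and so
$$\|e\|_w\le\|z-z'\|_w+\|a\|_w/\kappa .$$

The gradient step $y\mapsto y-\nabla S(y)/\kappa$ is nonexpansive at each time separately, hence also in $\|\cdot\|_w$. The vector $a$ is supported on times of weight $\rho^K$. Each partial gradient of a temporal cost appears in $a$ for at most one window. By (3),
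$$\sum_{\text{blocks}}\|a\|_w^2/\kappa^2\le2\ell_T\rho^KF(x)/\kappa^2\le2L\rho^K\,\mathrm{OPT}.$$

Let $d_j^2$ be the sum over blocks of the squared weighted distance between the two $j$-th iterates. Minkowski's inequality gives
$$d_{j+1}\le2d_j+d_{j-1}+\sqrt{2L\rho^K\,\mathrm{OPT}},\qquad d_{-1}=d_0=0.$$
Hence $d_R\le3^R\sqrt{2L\rho^K\,\mathrm{OPT}}$. Since $w_t=1$ on the block, $\|\tilde x-x(R)\|\le d_R$. $\square$

### A.3 Proof of Theorem 3.3

Take
$$R=\lceil\sqrt{8\kappa}\rceil\,\lceil\log_2(4/\varepsilon)\rceil,\qquad l=\lceil\log_2(28\cdot40^RL/\varepsilon)\rceil .$$
By (3), $F(x(R))\le(1+\varepsilon/4)\,\mathrm{OPT}$.

Each cost term belongs to at most three windows, so $\sum_I\mathrm{OPT}_I\le3\,\mathrm{OPT}$. Let $\hat x$ be the trajectory played by SPC. By Lemma 3.1 and $\kappa\le L$, the root mean square of $\|\hat x-\tilde x\|$ is at most $\frac\varepsilon8\sqrt{\mathrm{OPT}/L}$. The hypothesis on $k$ ensures $K\ge4(1+\ell_T)\ln(12L\,3^R/\varepsilon)$. Lemma 3.2 then gives the same bound for $\|\tilde x-x(R)\|$.

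Because $\sqrt F$ is $\sqrt{L/2}$-Lipschitz,
$$\sqrt{\mathbb EF(\hat x)}\le\Big(1+\frac\varepsilon8+\frac\varepsilon{4\sqrt2}\Big)\sqrt{\mathrm{OPT}}\le\sqrt{(1+\varepsilon)\,\mathrm{OPT}}.$$
The budget is at most $20^R(56\cdot40^RL/\varepsilon)^5\le L^5\varepsilon^{-C\sqrt\kappa}$. $\square$

## Appendix B. Proofs of the Lower Bounds

All instances in this appendix have $H=1$, $x_0=0$, no temporal costs and no constraints. From here on, subscripts index layers of the network rather than time.

### Step 1. Construct rotating networks

**Definition B.1.** A *$b$-ladder* of length $T$ consists of a graph, orthogonal $M\times M$ matrices $W_0,\dots,W_{T-1}$, and variables $x_0,\dots,x_{T-1}\in\mathbb R^M$. The $TM$ coordinates are divided equally among the vertices. We require two properties.

- **(L1)** The form $\frac14\sum_{j=0}^{T-2}\|W_{j+1}^\top x_{j+1}-W_j^\top x_j\|^2$ equals $\sum_es^e$. Each $s^e$ is a nonnegative 1-smooth quadratic form in the coordinates owned by the endpoints of the edge $e$.
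- **(L2)** For every coordinate $(j,\alpha)$, vertex $u$ and integer $d\ge1$, we have $\sum(W_iW_j^\top)_{\alpha'\alpha}^2\le b^{-d}$. The sum is over the coordinates $(i,\alpha')$ owned by $u$ with $|i-j|>d$.

**Lemma B.2.** *For every $T\ge2$, there is a 2-ladder of maximum degree at most 4 in which each vertex owns two coordinates. For every $\Delta\ge3$ and $T\ge2$, there is a $(\Delta-1)$-ladder of degree $\Delta$.*

*Proof.* In both constructions, $W_0=I$ and $W_{j+1}=U_jW_j$ for orthogonal matrices $U_j$. The form in (L1) is then $\frac14\sum_j\|x_{j+1}-U_jx_j\|^2$.

For the first construction, index each layer by $\alpha\in\{0,1\}^T$, with bits numbered from $0$. Let $U_j$ apply $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to bit $j$. Each vertex owns two coordinates of one layer $j$ whose indices differ in bit $j$.

The term $\frac14(x_{j+1,\alpha}-(U_jx_j)_\alpha)^2$ is 1-smooth and involves only the owners of $(j,\alpha)$ and $(j+1,\alpha)$. Join these two vertices. Different terms give different edges, and each vertex has at most four. The nonzero entries of $W_iW_j^\top$ have magnitude $2^{-|i-j|/2}$. So the sum in (L2) is at most $2\cdot2^{-(d+1)}$.

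For the second construction, let $b=\Delta-1$. Take a finite $\Delta$-regular graph of girth greater than $2T$, which exists by Erdős and Sachs (1963). Each layer has one complex coordinate, that is, two real ones, for every walk $(u,v,w)$ with $w\ne u$. The middle vertex $v$ owns this coordinate.

For each directed edge $(u,v)$, let $U$ map the $b$ coordinates $(\cdot,u,v)$ to the $b$ coordinates $(u,v,\cdot)$ by the unitary Fourier matrix $\mathsf F$, in any fixed ordering. Then $U$ is unitary, and we take $U_j=U$. Assign to the edge $\{u,v\}$ the terms
$$\tfrac14\|x_{j+1}(u,v,\cdot)-\mathsf F\,x_j(\cdot,u,v)\|^2$$
for all $j$ and both orientations. Each is 1-smooth, and the terms of one edge use disjoint variables. This proves (L1).

Now take a unit vector supported on a walk $(z,u,v)$, and let $1\le i<T$. Its image under $U^i$ is owned by the endpoints of the non-backtracking walks of length $i$ that leave $u$ through $v$. Each endpoint holds $b$ entries of modulus $b^{-i/2}$. The same holds for $U^{-i}$, with walks leaving through $z$. By the girth condition, each vertex is the endpoint of at most one of all these walks. Its share of the squared norm is $b^{1-i}$, which is at most $b^{-d}$ when $i>d$. This proves (L2). $\square$

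Given a ladder, replace every vertex by $p$ copies and every edge $e$ by a complete bipartite graph. Each new edge carries the cost $\ell_Ss^e$. Every copy of $v$ has node cost $\frac12\|x-\theta^v\|^2$. Only $\theta$ is unknown to the agents. We call these instances *$p$-fold ladder instances*, and set $\chi=2p\ell_S$. Steps 2 to 5 prove the following bound.

**Proposition B.3.** *Fix a family of $b$-ladders of all lengths, integers $p,d\ge1$, and $0<\delta<1/10$. If $q\le\delta^3b^d/(2d+2+\chi)$, then every $(k,q)$-algorithm has $\mathrm{CR}\ge1+(1-10\delta)\mathcal E_\chi(d)$ on the $p$-fold ladder instances.*

We may assume that $\mathrm{CR}$ is finite. All second moments below are then finite.

### Step 2. Undo the rotation

Let $x^{(a)}$ collect the actions of the $a$-th copies of all vertices. Put
$$X_j^{(a)}=W_j^\top x_j^{(a)},\qquad \bar X=\frac1p\sum_aX^{(a)},\qquad \Theta_j=W_j^\top\theta_j,$$
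$$F_0(X)=\frac12\|X-\Theta\|^2+\frac\chi8\sum_{j=0}^{T-2}\|X_{j+1}-X_j\|^2 .$$
Jensen's inequality on each bipartite graph shows that the total cost is at least
$$pF_0(\bar X)+\tfrac12\sum_a\|X^{(a)}-\bar X\|^2,$$
with equality when the copies agree.

The Hessian of $F_0$ is $A_T=I+\frac\chi4\mathcal L_T$, where $\mathcal L_T$ is the Laplacian of the path of layers. Its minimizer is $X^*=A_T^{-1}\Theta$, and $\mathrm{OPT}=\frac p2\Theta^\top(\Theta-X^*)$.

We will choose $\Theta$ at random. For random sequences, define
$$\langle Y,Y'\rangle=\frac1{TM}\sum_{j=0}^{T-1}\mathbb E\,Y_j^\top Y'_j,\qquad |Y|=\langle Y,Y\rangle^{1/2}.$$
Let $\mathcal D=2\,\mathbb E(F-\mathrm{OPT})/(pTM)$. Since $A_T\succeq I$, the cost bound above and the definition of $\mathrm{CR}$ give
$$\langle\bar X-X^*,A_T(\bar X-X^*)\rangle\le\mathcal D,\qquad\frac1p\sum_a|X^{(a)}-X^*|^2\le\mathcal D,\qquad\mathcal D\le(\mathrm{CR}-1)\langle\Theta,\Theta-X^*\rangle.\tag{4}$$

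Let $A=I+\frac\chi4\mathcal L$ be the corresponding operator on $\mathbb Z$. Direct substitution shows that $A^{-1}$ is convolution with the probability vector
$$G(i)=\tanh\omega\cdot e^{-2\omega|i|}.$$
The matrix $A_T^{-1}$ is the same convolution, applied after reflecting the sequence repeatedly at $-\frac12$ and $T-\frac12$. Hence, for a stationary sequence $Y$ whose coordinates have a fixed finite variance,
$$|A_T^{-1}Y-A^{-1}Y|\to0\qquad\text{as }T\to\infty.\tag{5}$$

### Step 3. Choose the data and a test sequence

Put $m=2d+1$ and $\tau=\sqrt\delta$, and let $\Lambda>0$. Draw independent Gaussian vectors in $\mathbb R^M$:
$$\zeta\sim N(0,\Lambda I),\qquad\phi_0,\dots,\phi_{m-1}\sim N(0,I),\qquad\xi_j\sim N(0,I)\quad(j\in\mathbb Z).$$
Extend $\phi$ to $\mathbb Z$ by $\phi_{j+m}=-\phi_j$, and define the jointly stationary sequences
$$Z_j=\frac12\sum_{|i|\le d}\phi_{j+i},\qquad\Theta_j=\zeta+Z_j+\tau\xi_j,\qquad\Phi_j=\phi_j-\frac{\zeta}{2\Lambda}.$$
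The instance uses $\Theta_0,\dots,\Theta_{T-1}$. We will show that the optimum is correlated with $\Phi$, while the algorithm's actions can hardly be.

Let $\mathcal O$ be the set of integers within distance $d$ of an odd multiple of $m$. It does not meet $[-d,d]$. The covariance of $Z_i$ and $\phi_j$ is $-\frac12I$ when $i-j\in\mathcal O$, and $\frac12I$ otherwise. Therefore
$$\mathrm{Cov}(\Theta_i,\Phi_j)=-\mathbf 1[i-j\in\mathcal O]\,I.\tag{6}$$

Summing geometric series gives
$$\sigma:=\sum_{i\in\mathcal O}G(i)=\frac1{2\cosh\omega\cosh m\omega},\qquad g:=\sum_{i\in\mathbb Z}(-1)^iG(im)=\tanh\omega\tanh m\omega,$$
$$\sum_{|i|>d}G(i)=\frac{e^{-m\omega}}{\cosh\omega}\le2\sigma .$$
Since $\chi=\sinh^{-2}\omega$,
$$g\ge\tanh^2\omega=\frac1{1+\chi},\qquad\frac{4\sigma^2}{\chi g^2}=\mathcal E_\chi(d).\tag{7}$$
From (6) and the definition of $\Phi$,
$$\langle A^{-1}\Theta,\Phi\rangle=-\sigma,\qquad\langle\Phi,A^{-1}\Phi\rangle=g+\frac1{4\Lambda}.\tag{8}$$

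Next we compute the limiting optimal cost. The operator $I-A^{-1}=\frac\chi4\mathcal LA^{-1}$ annihilates constant sequences. Also $Z_{j+1}-Z_j=-\phi_{j-d}$. Summation by parts, which is exact for stationary sequences, gives
$$\langle\Theta,(I-A^{-1})\Theta\rangle=\frac\chi4g+\tau^2(1-\tanh\omega)\le\frac\chi4g\,(1+4\delta).\tag{9}$$
The inequality uses $1-\tanh\omega\le1-\tanh^2\omega=\chi/(1+\chi)\le\chi g$.

Finally, define an approximation to the optimum that uses only nearby layers:
$$P_j=\Theta_j+\sum_{|i|\le d}G(i)(\Theta_{j+i}-\Theta_j).$$
Each coordinate of $\Theta_i-\Theta_j$ has variance at most $m+2\tau^2\le m+1$. Together with (6), this gives
$$\langle P,\Phi\rangle=0,\qquad|A^{-1}\Theta-P|\le2\sigma\sqrt{m+1}.\tag{10}$$

### Step 4. Bound what consultations reveal

**Lemma B.4.** *Let $\eta=\sqrt{qb^{-d}}/\tau$. For every copy index $a$, we have $\big|\langle X^{(a)}-P,\Phi\rangle\big|\le\eta\,|X^{(a)}-P|$.*

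*Proof.* Fix a coordinate $(j,\alpha)$, and put
$$\psi=x^{(a)}_{j,\alpha}-(W_jP_j)_\alpha,\qquad\varphi=(W_j\Phi_j)_\alpha .$$
For $0\le i<T$, let $\nu_i=W_i\xi_i$. The coordinates of $\nu$ are independent standard Gaussians. Define
$$h_{i,\alpha'}=\mathbf 1[i-j\in\mathcal O]\,(W_iW_j^\top)_{\alpha'\alpha}.$$

By (6), $\mathrm{Cov}(\theta_{i,\alpha'},\varphi)=-h_{i,\alpha'}$. On the other hand, $\mathrm{Cov}(\theta_{i,\alpha'},h^\top\nu/\tau)=h_{i,\alpha'}$. So the centered Gaussian variable $\varphi+h^\top\nu/\tau$ is uncorrelated with the whole instance $\theta$. It is also uncorrelated with every $\Theta_i$ with $|i-j|\le d$. These variables are jointly Gaussian and independent of the algorithm's randomness. Hence $\varphi+h^\top\nu/\tau$ is independent of $\psi$, and
$$\mathbb E[\psi\varphi]=-\tau^{-1}\,\mathbb E[\psi\,h^\top\nu].$$

Condition on the algorithm's randomness, on $\zeta$ and $\phi$, and on all $\xi_i$ with $|i-j|\le d$. This fixes $P_j$. Follow the consultations of the agent that chooses $x^{(a)}_{j,\alpha}$. Each one reveals the still unknown coordinates of $\nu$ owned by one ladder vertex, and that vertex is determined by the earlier answers.

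The unrevealed coordinates remain independent standard Gaussians throughout, and the final transcript determines $\psi$. Hence $\mathbb E[\psi\,h^\top\nu]=\mathbb E[\psi V]$, where $V$ is the part of the sum $h^\top\nu$ over revealed coordinates.

The variable $V$ is a sum of at most $q$ martingale increments. By (L2), each has conditional variance at most $b^{-d}$. So $\mathbb EV^2\le qb^{-d}$, and
$$|\mathbb E[\psi\varphi]|\le\eta\,(\mathbb E\psi^2)^{1/2}.$$
Averaging over $(j,\alpha)$, and using Cauchy–Schwarz and the orthogonality of $W_j$, proves the lemma. $\square$

### Step 5. Combine the estimates

*Proof of Proposition B.3.* By (10),
$$\langle X^*,\Phi\rangle=\langle X^*-\bar X,\Phi\rangle+\frac1p\sum_a\langle X^{(a)}-P,\Phi\rangle .$$
Apply Cauchy–Schwarz in the $A_T$-norm to the first term and Lemma B.4 to the others. Using (4), we get
$$\big|\langle X^*,\Phi\rangle\big|\le\sqrt{\mathcal D}\,\Big(\langle\Phi,A_T^{-1}\Phi\rangle^{1/2}+\eta\Big)+\eta\,|X^*-P| .$$
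Substitute the upper bound on $\mathcal D$ from (4). Let $T\to\infty$, and then let $\Lambda\to\infty$. By (5) and (8)–(10),
$$\sigma\le\sqrt{(\mathrm{CR}-1)\tfrac\chi4g(1+4\delta)}\;(\sqrt g+\eta)+2\sigma\eta\sqrt{m+1}.$$

The hypothesis on $q$ says that $\eta^2(m+1+\chi)\le\delta^2$. Thus $\eta\sqrt{m+1}\le\delta$, and (7) gives $\eta\le\delta\sqrt g$. Rearranging and using (7) again,
$$\mathrm{CR}-1\ge\frac{(1-2\delta)^2}{(1+\delta)^2(1+4\delta)}\,\mathcal E_\chi(d)\ge(1-10\delta)\,\mathcal E_\chi(d).\qquad\square$$

*Proof of Theorem 3.4.* For $\Delta\ge4$, use the first ladder of Lemma B.2 with $p=\lfloor\Delta/4\rfloor$. For $\Delta=3$, use the second with $p=1$. In both cases $b=2$, the degree is at most $\Delta$, and $\kappa/4\le\chi\le\kappa$. In particular, $\omega\le2/\sqrt\kappa$.

Let $y=\log_2(q\kappa)\ge0$, $d=\lfloor2y\rfloor+20$ and $\delta=1/20$. Then
$$\delta^{-3}q(2d+2+\chi)\le8000\cdot2^y(4y+43)\le2^{2y+19}\le2^d .$$
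So Proposition B.3 applies. Since $(2d+1)\omega\le(8y+82)/\sqrt\kappa$, the first claim follows.

If $\mathrm{CR}\le1+\varepsilon$, then $\sinh z\le e^z/2$ gives $16y+164\ge\sqrt\kappa\ln(2/\varepsilon)$. Hence
$$q\ge2^{-11}\kappa^{-1}(2/\varepsilon)^{\sqrt\kappa/24}.$$
The second claim follows because $2^{\sqrt\kappa/24}/\kappa$ is bounded below by a positive constant. $\square$

*Proof of Theorem 3.5(b).* Use the second ladder with $p=1$ and $\ell_S=\chi/2$. Its spatial Hessian is orthogonally similar to $\frac\chi4\mathcal L_T\otimes I_M\preceq\chi I$, so the instances lie in $\mathcal Q(\Delta,\chi)$. Apply Proposition B.3 with $d=r$. $\square$

*Proof of Corollary 3.6.* For (a), apply Theorem 3.4 with $q=(B+1)^r$, as in Section 2.1. For (b), take $q=3(\Delta-1)^r$ and $u=\lceil C\ln(2+r+\chi)\rceil$. For a large enough $C$, we have $2^u\ge24000(2r+2u+2+\chi)$. Theorem 3.5(b) then applies at radius $r+u$ with $\delta=1/20$. $\square$

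## Appendix C. Algorithms for Quadratic Costs

Each agent shifts and rescales its own variable so that its node cost is $\frac12\|x^v\|^2$ plus a nonnegative constant. In Proposition 3.7, any cost $c_1^v$ is first absorbed into the node cost. This change of variables does not increase the spatial smoothness constants. We can now write
$$F(x)=\tfrac12\|x\|^2+\tfrac12\|Bx-z\|^2+\text{a nonnegative constant}.$$
Put $Q=B^\top B=\nabla^2S$ and $g=B^\top z=-\nabla S(0)$, so that $x^*=(I+Q)^{-1}g$. The vector $g^v$ and block row $v$ of $Q$ are determined by the 1-hop neighborhood of $v$.

### C.1 Proof of Theorem 3.5(a)

We use a variant of classical Chebyshev iteration. Let $m=2r+1$, let $\mathsf T_m$ be the Chebyshev polynomial, and put
$$\mathsf R(s)=(-1)^r\,\frac{\mathsf T_m(s/\sqrt\chi)}{\sinh m\omega}.$$
This polynomial is odd and satisfies $\mathsf R(\mathrm i)=\mathrm i$. Hence $\mathsf R(s)/s=1-(1+s^2)\pi(s^2)$ for a real polynomial $\pi$ of degree $r-1$. The agents play $x=\pi(Q)g$, which needs only their $r$-hop neighborhoods.

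Consider a singular direction of $B$ with singular value $s\le\sqrt\chi$, in which $z$ has component $z_0$. The optimal cost in this direction is $z_0^2/(2(1+s^2))$. The excess cost is
$$\frac{1+s^2}2\Big(\pi(s^2)-\frac1{1+s^2}\Big)^2s^2z_0^2=\mathsf R(s)^2\,\frac{z_0^2}{2(1+s^2)} .$$
Since $\mathsf R(s)^2\le\mathcal E_\chi(r)$ on $[0,\sqrt\chi]$, summing over directions proves the claim. $\square$

### C.2 Proof of Proposition 3.7

Write $Q=\sum_eQ^e$, where $Q^e\succeq0$ is the Hessian of the cost of edge $e$. Define a Markov chain by $P_{vu}=Q^{(v,u)}_{vv}/\kappa$ for neighbors $u$ of $v$, and $P_{vv}=1-Q_{vv}/\kappa$. These entries are nonnegative because $Q_{vv}\le\Delta\ell_S=\kappa$.

Put $W=I-Q/\kappa$, so that $\|W\|\le1$. Each $Q^e$ is a positive semidefinite $2\times2$ matrix, so $W_{vu}^2\le P_{vu}P_{uv}$ for all $u,v$. Moreover,
$$x^*=\sum_{j\ge0}\lambda_jW^jg,\qquad\lambda_j=\frac{\kappa^j}{(1+\kappa)^{j+1}},\qquad\sum_j\lambda_j=1 .$$

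For a walk $v=v_0,v_1,\dots$ of the chain, let
$$Y_j^v=g^{v_j}\prod_{i<j}\frac{W_{v_iv_{i+1}}}{P_{v_iv_{i+1}}}.$$
Then $\mathbb EY_j^v=(W^jg)^v$. Reversing the walks gives
$$\sum_v\mathbb E(Y_j^v)^2\le\sum_{v_0,\dots,v_j}(g^{v_j})^2\prod_{i<j}P_{v_{i+1}v_i}=\|g\|^2 .$$

Agent $v$ plays the average of $\sum_{j<J}\lambda_jY_j^v$ over $N$ independent walks. This takes at most $(\Delta+1)JN$ consultations. Adding the variance and the squared bias,
$$\mathbb E\|x-x^*\|^2\le\big(N^{-1}+e^{-2J/(1+\kappa)}\big)\|g\|^2 .$$
Finally, $F(x)-\mathrm{OPT}\le\frac{1+\kappa}2\|x-x^*\|^2$, and $\|g\|^2\le(1+\kappa)^2\|x^*\|^2\le2(1+\kappa)^2\,\mathrm{OPT}$. So $N=O(\kappa^3/\varepsilon)$ and $J=O(\kappa\ln(\kappa/\varepsilon))$ give ratio $1+\varepsilon$. $\square$
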